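\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sq}{sq}

\begin{document}

\title{On the price of a small trend in parameter estimation for
continuous-time stationary models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trend of order $t^{-\beta}$, $\beta>1/4$, is known to be negligible for
smoothed periodogram estimators. We show that in continuous time it nevertheless
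determines how well the model can be estimated. For a Gaussian process whose
spectral density behaves like $c|\la|^{-2H-1}$ at infinity, the minimax rate
for $c$ is $T^{-2(\beta+H)/(4H+1)}$, whatever the memory of the process.
For $H\le 1/2$ we find the exact constant and an optimal Whittle weight.
For $H>1/2$ the constant given by the same formula can be strictly improved.
The reason is that the least favorable spectral density belongs to a process
with values $\pm1$ if and only if $H\le1/2$. We also find the rates for the
three parameters of the fractional Riesz--Bessel motion.
\vskip2mm
\noindent
{\bf Keywords.} Trend; minimax estimation; weighted Whittle estimator;
two-valued process; short, intermediate and long memory.
\end{abstract}

\section{Introduction}

Suppose that a centered stationary process $Y(t)$ is observed through
\begin{equation}\label{model}
X(t)=Y(t)+M(t),\qquad 0\le t\le T,
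\end{equation}
where the deterministic trend is only known to satisfy $|M(t)|\le At^{-\beta}$.
Ginovyan and Sahakyan \cite{GS}, extending the discrete-time theorem of Heyde
and Dai \cite{HD}, proved that for $\beta>1/4$, under decay conditions on the
covariance and the smoothing kernel, the trend does not change the limit law of
a smoothed periodogram. Tapered data are treated in \cite{GS2}. In this sense the
usual $\sqrt T$-consistent estimators are robust.

In this paper we ask whether such a trend is harmless for the estimation
problem, and not merely for these estimators. In continuous time the difference
matters. If $Y$ is Gaussian and its spectral density behaves like
$c|\la|^{-2H-1}$ at infinity, then any piece of an uncontaminated path
determines $c$ and $H$ without error (see, e.g., Ibragimov and Rozanov \cite{IR},
Istas and Lang \cite{IL}). How much of this unlimited accuracy survives a small
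trend, and which smoothing function recovers it?

We show that the best accuracy for $c$ is of order $T^{-2(\beta+H)/(4H+1)}$,
with no logarithmic factor. This is $o(T^{-1/2})$ precisely when $\beta>1/4$.
Thus, throughout the range in which the $\sqrt T$-consistent estimators are
robust, their rate is not optimal, and the optimal rate depends on the trend.
For $H\le1/2$, which includes the Ornstein--Uhlenbeck process, we obtain the exact
minimax constant among all estimators. We also prove that $H=1/2$ is the exact
limit of validity of our formula.

Optimal estimation of $c$ and $H$ under additive \emph{white noise} is well
understood; see Gloter and Hoffmann \cite{GH}, Sabel and Schmidt-Hieber \cite{SS},
Szymanski \cite{Sz} and, in continuous time, Chigansky and Kleptsyna \cite{CK}.
There the spectrum of the contamination has a known shape, whereas a trend can
imitate the process itself. The effect of an unknown mean on variance estimation
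from independent data was studied by Wang et al.\ \cite{W} and Kotekal \cite{K},
and we borrow from that literature the idea of a bounded random mean with
matched moments. Our criterion, and the principle that a clipped score is
minimax, come from Huber \cite{Hu}; for spectral versions of the principle see
Kassam and Poor \cite{KP}. Gillberg and Gustafsson \cite{GG} recently found a
minimax Whittle score for sampled continuous-time models with outlying
periodogram ordinates, where the rate is the classical one. To our knowledge,
neither the rates nor the constant below have been obtained before.

We write $C$ for constants that may change between occurrences, $\Phi$ for the
standard normal distribution function and $\TV$ for the total variation distance.
Integrals without limits are over $\R$.

Section \ref{S2} specifies the model, Section \ref{S3} explains the approach and
states the results, and Section \ref{S4} contains the proofs.

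\section{The model: memory, local regularity and trends}\label{S2}

Let $Y=\sqrt c\,Z$, where $c$ is unknown and $Z$ is a centered, real, stationary
Gaussian process with covariance $r(t)=\int e^{i\la t}f(\la)\,d\la$. We assume that
\begin{equation}\label{tail}
f(\la)=|\la|^{-p}\bigl(1+O(|\la|^{-b})\bigr)\quad\text{as }|\la|\to\infty,
\qquad p=2H+1,
\end{equation}
for some $H>0$ and $b>0$. The paths are then continuous, and $H$ measures their
local regularity. Near the origin $f$ need only be integrable, so short,
intermediate and long memory are all allowed.

The Ornstein--Uhlenbeck process $dY=-\vartheta Y\,dt+\sigma\,dW$ has $H=1/2$ and
$c=\sigma^2/2\pi$. Every Gaussian CARMA process satisfies \eqref{tail}. So does
the fractional Riesz--Bessel motion (fRBm), the main example of \cite{GS}, whose
spectral density is
\begin{equation}\label{frb}
f(\la,\theta)=\frac{c}{|\la|^{2u}(1+\la^2)^v},\qquad
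0<u<\tfrac12,\quad v>0,\quad H=u+v-\tfrac12>0.
\end{equation}

Fix $\beta\ge0$. Let $\mathcal M$ be the class of continuous functions on $[0,T]$
with $|M(t)|\le At^{-\beta}$ for $t>0$, where $A$ and $\beta$ are known. (The upper
bounds below hold equally for measurable trends.) Limits are taken as
\begin{equation}\label{regime}
\e:=AT^{-\beta}\to0,\qquad 1\le T\le\e^{-q}\quad\text{for some fixed }q<4.
\end{equation}
This covers the setting of \cite{GS}, where $A$ is fixed, $\beta>1/4$ and
$T\to\infty$. It also covers a fixed interval with $\sup|M|\le\e\to0$.

\section{The approach and results}\label{S3}

Fix $c_0>0$ and $0<\alpha<1/2$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.
Following Huber \cite{Hu}, we define the \emph{minimax accuracy} $\Delta^*_\alpha$
as the infimum of those $d>0$ for which some estimator $\hat c$ satisfies
\begin{equation}\label{crit}
P\{\hat c>c(1+d)\}\le\alpha,\quad P\{\hat c<c(1-d)\}\le\alpha
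\qquad\text{for all }c\ge c_0,\ M\in\mathcal M.
\end{equation}

The following informal argument suggests the answer. An oscillating trend of size
$\e$ acts like an additional spectral density of mass at most $\e^2$. To imitate
the change from $c$ to $c(1+2\Delta)$ it should supply the density
$2\Delta c|\la|^{-p}$, which it can afford only at high frequencies. The Whittle
information of the part left unsupplied is smallest when the unsupplied fraction
is $w(\la/k)$ for a suitable cutoff $k$. The supplied part is then proportional
to $h(\la/k)$, where
\[
w(\la)=\min\{1,|\la|^{-p}\},\qquad h(\la)=|\la|^{-p}\bigl(1-w(\la)\bigr).
\]
Direct integration gives
\begin{equation}\label{BV}
B:=\int h=\frac{2H+1}{H(4H+1)},\qquad V:=\int w^2=4HB,\qquad \int w=B+V.
\end{equation}
Since the bound on the trend decreases, the cutoff should grow with time as
$k\,\ka(t/T)$, where
\[
\ka(x)=x^{\beta/H},\qquad \bar\ka:=\int_0^1\ka(x)\,dx=\frac H{H+\beta}.
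\]
For $z>0$ we define $\Delta=\Delta(z)$ and $k$ by the equations for mass and
information,
\begin{equation}\label{eqs}
2\Delta c_0B\,k^{-2H}=\e^2,\qquad \Delta^2\,V\bar\ka\,kT=4\pi z^2 .
\end{equation}
Their solution is
\begin{equation}\label{Delta}
\Delta(z)=\left[\frac{\e^2}{2c_0B}
\left(\frac{\pi z^2(H+\beta)}{BH^2\,T}\right)^{2H}\right]^{1/(4H+1)},
\qquad k\asymp(T\e^4)^{-1/(4H+1)}.
\end{equation}

\begin{thm}\label{T1}
Assume \eqref{tail} and \eqref{regime}.
\begin{itemize}
\item[(i)] If $H\le1/2$, then $\Delta^*_\alpha/\Delta(z_\alpha)\to1$.
\item[(ii)] If $H>1/2$, then
\[
2^{-1/(4H+1)}\le\liminf\frac{\Delta^*_\alpha}{\Delta(z_\alpha)}
\le\limsup\frac{\Delta^*_\alpha}{\Delta(z_\alpha)}<1.
\]
\end{itemize}
In particular, for fixed $A$ and $\beta>1/4$, and for every $H>0$, we have
$\Delta^*_\alpha\asymp T^{-2(\beta+H)/(4H+1)}$.
\end{thm}

A process bounded by $\e$ has variance $\e^2$ only if it takes the values $\pm\e$.
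The two cases of Theorem \ref{T1} are therefore explained by the next result.

\begin{thm}\label{T2}
The function $h/B$ is the spectral density of a centered stationary process with
values $\pm1$ if and only if $H\le1/2$.
\end{thm}

Finally, we let all parameters of the fRBm be unknown. We call $r_T$ the
\emph{minimax rate} for a parameter if some estimator has error $O_P(r_T)$, and
none has error $o_P(r_T)$, uniformly over the parameter set and over $\mathcal M$.

\begin{thm}\label{T3}
Let $Y$ have spectral density \eqref{frb} with $\theta=(u,H,c)$. Fix $A$,
$\beta>1/4$ and an admissible point $\theta_0=(u_0,H_0,c_0)$, and let $T\to\infty$.
Over $\Theta_T=\{\theta:|\theta-\theta_0|\le1/\log T\}$ the minimax rates for $u$,
$H$ and $c$ are, respectively,
\[
T^{-1/2},\qquad \rho_T:=T^{-2(\beta+H_0)/(4H_0+1)},\qquad \rho_T\log T .
\]
\end{thm}

\begin{rem}
For the Ornstein--Uhlenbeck process with $\sigma\ge\sigma_0$, Theorem \ref{T1}
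gives the minimax relative accuracy for $\sigma^2$:
\[
\Delta_\alpha^*\sim\frac{(1+2\beta)^{1/3}}2
\left(\frac{3\pi z_\alpha\,\e}{\sigma_0\sqrt T}\right)^{2/3}.
\]
On a fixed interval, a trend bounded by $\e$ thus costs an error of order
$\e^{2/3}$.
\end{rem}

\begin{rem}
For every $H$, the accuracy $\Delta(z_\alpha)$ is attained, up to a factor
arbitrarily close to $1$, by the estimator \eqref{est} below. This is a tapered and
recentered Whittle estimator whose weight near time $t$ approximates
\[
\min\Bigl\{1,\bigl(k\,\ka(t/T)/|\la|\bigr)^{2H+1}\Bigr\}.
\]
For $H>1/2$ the strict improvement comes from a small oscillating correction to
this weight. We do not determine the exact constant in that case; the theorem
locates it within a factor $2^{1/3}$.
\end{rem}

\begin{rem}
Apart from $H$, the density $f$ enters \eqref{est} only through a normalizing
factor. Suppose that $f=(\vartheta^2+\la^2)^{-1}$ or
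$f=|\la|^{-p}(1+\la^{-2})^{-\vartheta}$, with $\vartheta$ in a compact set of
admissible values. The logarithmic derivative of this factor in $\vartheta$ is
$O(k^{-2})$. Inserting a uniformly $\sqrt T$-consistent estimator of $\vartheta$
therefore adds a relative error $O_P(k^{-2}T^{-1/2})=o_P(\Delta)$, which does not
affect the constant.
\end{rem}

\begin{rem}
As in \cite{GS}, no smoothness is required of the trend. This is essential for
the lower bounds, because a smooth trend does not prevent exact recovery of $c$.
\end{rem}

\begin{rem}
The problem of recognizing covariances of $\pm1$-valued processes goes back to
McMillan \cite{Mc}; see Masry \cite{Ma} and Lachi\`eze-Rey \cite{LR}. Necessity in
Theorem \ref{T2} follows from the classical triangle inequality of that theory,
and the new part is the construction. It has no discrete-time analog: $h$ vanishes
on $[-1,1]$, while a finitely valued stationary sequence with a spectral gap is
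periodic (Borichev et al.\ \cite{BSW}).
\end{rem}

\section{Proofs of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T2}}

{\sl Necessity.} By multilinearity it suffices to check at the vertices of the
cube that
\begin{equation}\label{tri}
x_1x_2+x_2x_3-x_1x_3\le1,\qquad x_1,x_2,x_3\in[-1,1].
\end{equation}
Put $P_a(\la)=2\cos a\la-\cos2a\la$. If the required process exists, then
\eqref{tri} at the times $0,a,2a$ gives $\int(P_a-1)h\le0$ for all $a>0$. However,
\begin{equation}\label{viol}
\text{if }H>1/2,\text{ then }\int(P_a-1)h>0\text{ for some }a>0.
\end{equation}
Indeed, the integral equals $G(2a)-2G(a)$, where
$G(a)=\int(1-\cos a\la)h(\la)\,d\la$. For $H>1/2$ we have $\int|\la|h<\infty$,
and so $G(a)=o(a)$ as $a\to0$. If \eqref{viol} failed, we would get
$0<G(1)\le2^jG(2^{-j})\to0$.

\medskip
{\sl Sufficiency.} Let $\mathcal K$ be the set of nonnegative multiples of
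covariances of centered, measurable, stationary $\pm1$-valued processes. It is
invariant under changes of time scale. It also contains the mixtures of its
elements used below, since one may first choose a component at random, with
probability proportional to its weighted value at $0$.

The square wave $\sq(t)=\operatorname{sign}\sin t$, shifted by a uniform phase,
has covariance $8\pi^{-2}\sum m^{-2}\cos mt$. Here and in the rest of this proof
$m$ runs over the odd positive integers. Let $a_1,a_2,a_3>0$ have sum $\pi$. The
function
\[
\sq(t)-\sq(t-a_1)+\sq(t-a_1-a_2)
\]
equals $1,-1,1$ on consecutive intervals of lengths $a_1,a_2,a_3$, and changes
sign under a shift by $\pi$. With a uniform phase, its covariance is that of the
square wave with the $m$th term multiplied by
\begin{equation}\label{mult}
|1-e^{ima_1}+e^{im(a_1+a_2)}|^2=3-2(\cos ma_1+\cos ma_2+\cos ma_3).
\end{equation}
Now choose $(a_1,a_2)$ with density $\frac16(\cos a_1+\cos a_2+\cos a_3)$ on the
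simplex. This function is nonnegative, because the sum of any two of the cosines
is. Each $a_i$ has the marginal density
\[
\pi_0(a)=\tfrac16\bigl[(\pi-a)\cos a+2\sin a\bigr],\qquad 0<a<\pi,
\]
which has integral $1$. Since $\pi_0(a)-\pi_0(\pi-a)=\frac\pi6\cos a$, for odd $m$
we get
\[
E\cos ma_i=\frac\pi{12}\int_0^\pi\cos a\cos ma\,da
=\frac{\pi^2}{24}\,\mathbf 1_{\{m=1\}}.
\]
Thus the mean of \eqref{mult} is $3(1-\frac{\pi^2}{12}\mathbf 1_{\{m=1\}})$: relative
to the other harmonics, only the first has been reduced. Mixing with the square
wave, we find that
\begin{equation}\label{block}
r_y(t):=\sum_m\frac{\cos mt}{m^2}-y\cos t\ \in\mathcal K,
\qquad 0\le y\le\frac{\pi^2}{12}.
\end{equation}

For $\la>1$ let $N$ be the number of odd $m\le\la$, let $d=\la-2N\in[-1,1)$, and put
\[
y(\la)=\frac{1-d^2}{4(\la-1)}.
\]
We have $y(\la)=(3-\la)/4$ on $(1,3)$ and $0\le y\le1/8$ on $[3,\infty)$. Hence
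$0\le y\le1/2<\pi^2/12$, and by \eqref{block} the cone $\mathcal K$ contains
\[
\int_1^\infty r_{y(\nu)}(\nu t)\,\frac{4(\nu-1)}{\nu^4}\,d\nu
=\int_1^\infty\frac{\cos\la t}{\la^4}
\Bigl[4\sum_{m\le\la}(\la-m)-(1-d^2)\Bigr]d\la .
\]
As $4\sum_{m\le\la}(\la-m)=4N(\la-N)=\la^2-d^2$, the bracket equals $\la^2-1$.
The spectral density obtained is proportional to $\la^{-2}(1-\la^{-2})_+$, which
settles the case $H=1/2$.

Let now $1<p<2$. In the variable $x=\la^{-2}$ we have
$\la^2h(\la)=(x^{p/2-1}-x^{p-1})_+$. This function is convex and nonincreasing on
$(0,\infty)$ and vanishes for $x\ge1$. It therefore equals
$\int(1-\nu^2x)_+\,\mu(d\nu)$ for a positive measure $\mu$ on $[1,\infty)$. So $h$
is a mixture of dilations of the density just constructed. \qed

\subsection{Preliminaries}

For an even real function $g$, let $g(D)$ be the Fourier multiplier on $L^2(\R)$
with symbol $g$. A stationary process with spectral density $f$ has covariance
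operator $2\pi f(D)$. Functions of $t$ act by multiplication. For bounded
$\phi,g\in L^2$,
\begin{equation}\label{HS}
\|\phi\,g(D)\|_{\HS}^2=\frac1{2\pi}\int\phi^2\int g^2,\qquad
\bigl\|[\phi(\cdot/L),g(D)]\bigr\|_{\HS}^2=o(L)\quad(L\to\infty).
\end{equation}
Indeed, the second quantity is
$L\int\check g(s)^2\|\phi(\cdot+s/L)-\phi\|_2^2\,ds$, where $\check g$ is the kernel
of $g(D)$. The estimate is uniform for $g$ in a compact subset of $L^2$.

For centered Gaussian laws with covariance operators $\Id$ and $\Id-\mathcal E$,
diagonalizing $\mathcal E$ gives two standard facts. First,
$\TV\le C\|\mathcal E\|_{\HS}$. Second, if $\|\mathcal E\|\to0$ and
$\|\mathcal E\|_{\HS}$ is bounded, then the log-likelihood ratio is asymptotically
normal with variance $\|\mathcal E\|_{\HS}^2/2$, and
\begin{equation}\label{TV}
\TV=2\Phi\bigl(\|\mathcal E\|_{\HS}/\sqrt8\bigr)-1+o(1).
\end{equation}

In proving Theorem \ref{T1} we may take $c_0=1$. Given $z$, define $\Delta$ and $k$
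by \eqref{eqs}, put $n=kT$ and $\delta=2\Delta$, and replace $X(t)$ by
$k^HX(t/k)$. The model becomes $X=\sqrt c\,Z_n+M$ on $[0,n]$, where $Z_n$ has
spectral density $f_n(\la)=k^pf(k\la)$, and
\begin{equation}\label{scaled}
M(t)^2\le\delta B\,\ka(t/n)^{-2H},\qquad \delta^2n\bar\ka V=16\pi z^2 .
\end{equation}
By \eqref{regime} and \eqref{Delta}, $n\to\infty$ and $k$ lies between a positive
power of $n$ and $n$. In particular, $\Var Z_n(t)\le Cn^{2H}$.

\begin{lem}\label{L1}
Take finitely many functions $\tau_j\in C_c^\infty(0,1)$ with disjoint supports,
and even continuous functions $g_j\ge0$ with compact supports in $\R\setminus\{0\}$,
none of them identically zero. Let
\[
Q(x)=\frac1{2\pi}\sum_j\int g_j(\la)
\Bigl|\int_0^ne^{i\la t}\tau_j(t/n)x(t)\,dt\Bigr|^2d\la,
\]
and let $Q(x,y)$ be the associated bilinear form. Then $Q(Z_n)$ is asymptotically
normal,
\[
EQ(Z_n)\sim n\sum_j\int\tau_j^2\int\frac{g_j}{|\la|^{p}},\qquad
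\Var Q(Z_n)\sim4\pi n\sum_j\int\tau_j^4\int\frac{g_j^2}{|\la|^{2p}},
\]
and $\Var Q(Z_n,M)\le CQ(M)$ for every deterministic $M$.
\end{lem}

\begin{proof}
Write $\tau_{jn}=\tau_j(\cdot/n)$ and $Q(x)=\|\mathcal Ax\|^2$, where
$\mathcal Ax=(g_j^{1/2}(D)\tau_{jn}x)_j$. Choose $\eta>0$ so that all $g_j$ vanish
on $[-2\eta,2\eta]$. The covariance operator of $\mathcal AZ_n$ is
$\Sigma=\Sigma'+\Sigma''$, the two terms coming from the frequencies $|\la|>\eta$
and $|\la|\le\eta$ of $Z_n$. The Fourier transform of $\tau_{jn}$ is smaller than
any power of $1/n$ outside $[-\eta,\eta]$, and $\Var Z_n(t)\le Cn^{2H}$. Hence
$\tr\Sigma''\to0$.

The functions $f_n^\eta=f_n\mathbf 1_{\{|\la|>\eta\}}$ are uniformly bounded for
large $n$, so $\|\Sigma\|\le C$. They converge in $L^2$ to
$|\la|^{-p}\mathbf 1_{\{|\la|>\eta\}}$. For $i=1,2$,
\[
\tr(\Sigma')^i=\tr\Bigl(\sum_j\tau_{jn}\,g_j(D)\,\tau_{jn}\,2\pi f_n^\eta(D)\Bigr)^i .
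\]
By \eqref{HS}, the tapers may be commuted with the multipliers at a cost $o(n)$.
This gives the stated asymptotics of $EQ(Z_n)=\tr\Sigma$ and
$\Var Q(Z_n)=2\tr\Sigma^2$. The variable $Q(Z_n)$ is a sum of independent
$\chi^2_1$ variables with bounded weights and diverging variance, so it is
asymptotically normal. Finally,
$\Var Q(Z_n,M)=\langle\Sigma\mathcal AM,\mathcal AM\rangle\le CQ(M)$.
\end{proof}

\begin{lem}\label{L2}
Let $y_1,\dots,y_N$ be independent symmetric random elements of mutually
orthogonal subspaces of $L^2(\R)$, with $\|y_i\|\le R\le1/2$. Let $y_i'$ be
independent centered Gaussian elements with the same covariances, $\xi$ an
independent white noise, and $S$ an operator with $\|S\|\le1$. Then
\[
\TV\Bigl(\xi+S\sum y_i,\ \xi+S\sum y_i'\Bigr)\le C\sqrt N\,R^4 .
\]
\end{lem}

\begin{proof}
The noise $\xi$ has the law of $S\xi_1+(\Id-SS^*)^{1/2}\xi_2$ with independent white
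noises $\xi_1,\xi_2$, so we may assume $S=\Id$. Both laws are then products over
the subspaces. Consider one factor, and let $\ell$ and $\ell'$ be the two densities
with respect to white noise. By symmetry,
$\ell=E_y\exp(\xi(y)-\|y\|^2/2)\ge e^{-R^2/2}$. Moreover,
\[
E(\ell-\ell')^2=\sum_{j\ge0}\frac1{j!}
\bigl\|Ey^{\otimes j}-Ey'^{\otimes j}\bigr\|^2\le CR^8 .
\]
Here the terms with $j\le2$ or $j$ odd vanish, and for even $j$ we used
$E\|y'\|^j\le(j-1)!!\,R^j\le\sqrt{j!}\,R^j$. The squared Hellinger distance for
each factor is thus at most $E[(\ell-\ell')^2/\ell]\le CR^8$, and it is subadditive
over products.
\end{proof}

\subsection{Proof of Theorem \ref{T1}: the upper bounds}

Let $g\ge0$ be even and continuous, with compact support in $\R\setminus\{0\}$, and
suppose that
\begin{equation}\label{adm}
g\le1+s(P_a-1)\qquad\text{for some }s\in[0,1],\ a>0 .
\end{equation}
Put $\omega=g|\la|^{-p}$. For $j=1,\dots,J-1$ let $\ka_j=\ka(j/J)$ and
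$g_j(\la)=\ka_j^pg(\la/\ka_j)$, and take a taper $0\le\tau_j\le1$ supported in
$(j/J,(j+1)/J)$. Define $Q$ as in Lemma \ref{L1}.

If $|y|\le1$ and $y$ vanishes outside an interval of length $l$, then Plancherel's
identity and \eqref{tri} give
\[
\frac1{2\pi}\int P_a|\hat y|^2
=\int\bigl[y(t)y(t+a)+y(t+a)y(t+2a)-y(t)y(t+2a)\bigr]dt\le l+2a .
\]
Also $\frac1{2\pi}\int|\hat y|^2\le l$. Apply these bounds, with $a/\ka_j$ in place
of $a$, to the normalized functions $\tau_{jn}M$. By \eqref{scaled} and
\eqref{adm}, every trend satisfies
\[
0\le Q(M)\le b_n:=\delta B\sum_j\ka_j\Bigl(\frac nJ+\frac{2a}{\ka_j}\Bigr)
=O(\sqrt n).
\]
Our estimator is
\begin{equation}\label{est}
\hat c=\frac{Q(X)-b_n/2}{EQ(Z_n)} .
\end{equation}
For $c\ge1$ we have
\[
\Bigl(\frac{\hat c}c-1\Bigr)EQ(Z_n)=\bigl[Q(Z_n)-EQ(Z_n)\bigr]
+\frac{2Q(Z_n,M)}{\sqrt c}+\frac{Q(M)-b_n/2}{c}.
\]
The middle term is $O_P(n^{1/4})$ uniformly in $c$ and $M$, by Lemma \ref{L1}.
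The last term is at most $b_n/2$ in absolute value. Hence both probabilities in
\eqref{crit}, with $d=\Delta=\delta/2$, are uniformly at most
\[
\Phi\left(-\frac{\delta\,EQ(Z_n)-b_n}{2\sqrt{\Var Q(Z_n)}}\right)+o(1).
\]
Take $J$ large and the tapers close to indicators. The limits of $EQ(Z_n)/n$,
$\Var Q(Z_n)/n$ and $b_n/(\delta n)$ are then arbitrarily close to
$\bar\ka\int\omega$, $4\pi\bar\ka\int\omega^2$ and $\bar\ka B$. By \eqref{scaled},
the limit of the above bound is arbitrarily close to $\Phi(-zF(\omega))$, where
\[
F(\omega)=\frac{\int\omega-B}{\bigl(V\int\omega^2\bigr)^{1/2}} .
\]
Thus $\Delta^*_\alpha\le\Delta(z)$ eventually, whenever $zF(\omega)>z_\alpha$. If
$F(\omega)>0$, formula \eqref{Delta} yields
\begin{equation}\label{up}
\limsup\Delta^*_\alpha/\Delta(z_\alpha)\le F(\omega)^{-4H/(4H+1)} .
\end{equation}
Multiplying $g$ by a cutoff with values in $[0,1]$ preserves \eqref{adm}. So
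\eqref{up} remains true without the support condition if $\omega\in L^1\cap L^2$.

The choice $g=\min\{|\la|^p,1\}$, $s=0$, gives $\omega=w$, and $F(w)=1$ by
\eqref{BV}. This proves the upper bound in (i).

For $H>1/2$ take $a$ from \eqref{viol}. Let $0\le\chi\le1$ be even and continuous,
equal to $0$ for $|\la|\le1/4$ and to $1$ for $|\la|\ge1/2$. Put
\[
g=\min\{|\la|^p,1\}+s\chi\,(P_a-1).
\]
For small $s>0$ this function is nonnegative and satisfies \eqref{adm}. For
$|\la|\ge1/2$ the inequality \eqref{adm} is immediate, and for $|\la|\le1/2$ its
sides are at most $2^{-p}+O(s)$ and equal to $1+O(s)$, respectively. Now
$\omega=w+s\omega_1$ with $\omega_1=\chi(P_a-1)|\la|^{-p}$, and
\[
\frac d{ds}F(w+s\omega_1)\Big|_{s=0}=\frac1V\int\omega_1(1-w)
=\frac1V\int(P_a-1)h>0 .
\]
Therefore $F(\omega)>1$ for small $s$, and \eqref{up} gives the strict inequality
in (ii). \qed

\subsection{Proof of Theorem \ref{T1}: the lower bounds}

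\begin{prop}\label{P}
Suppose that a symmetric, measurable, stationary process $U$ has spectral density
$h$ and satisfies $U^2\le B'$. Let $B''>B'$ and $z'>z$. Then there are continuous
random trends $M$, independent of $Z_n$, such that
\begin{gather}
P\bigl\{M(t)^2\le\delta B''\ka(t/n)^{-2H}\text{ for }0<t\le n\bigr\}\to1,
\label{P1}\\
\limsup\TV\bigl(Z_n+M,\ \sqrt{1+\delta}\,Z_n\bigr)\le2\Phi(z')-1,\label{P2}
\end{gather}
where the processes are restricted to $[0,n]$.
\end{prop}

We first deduce the lower bounds. For $H\le1/2$, Theorem \ref{T2} provides $U$ with
$B'=B$, after multiplication by $\sqrt B$ and by an independent sign. For every $H$
we can take $B'=2B$ and $U(t)=\sqrt{2B}\cos(\nu t+\varphi)$, where $\nu$ has density
$h/B$ and $\varphi$ is an independent uniform phase.

Let $z<z'<z_\alpha$, and rescale using $\e\sqrt{B/B''}$ in place of $\e$ in
\eqref{eqs}. Then the event in \eqref{P1} says that the trend belongs to
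$\mathcal M$, and $\delta=2\Delta(z)(B/B'')^{1/(4H+1)}$. Suppose that, along a
subsequence, \eqref{crit} holds with $d=s\delta/2$ for a fixed $s<1$. Eventually
$1+d<(1+\delta)(1-d)$. So the event $\{\hat c>1+d\}$ has probability at most
$\alpha+o(1)$ under the first law in \eqref{P2}, and at least $1-\alpha$ under the
second. This contradicts \eqref{P2}, since $1-2\alpha>2\Phi(z')-1$. Letting
$s\uparrow1$, $z\uparrow z_\alpha$ and $B''\downarrow B'$, we obtain
\[
\liminf\Delta^*_\alpha/\Delta(z_\alpha)\ge(B/B')^{1/(4H+1)},
\]
as required in both (i) and (ii).

\begin{proof}[Proof of Proposition \ref{P}]
We choose, in this order, a small $\eta\in(0,1/2)$, a large $\Lambda$, a taper
$\tau$ and a large $L$. They stay fixed as $n\to\infty$. A process is called
\emph{negligible} if its supremum norm on $[0,n]$ tends to $0$ in probability.

\medskip
{\bf Step 1. Reduction to white noise.}
Let $0\le\psi\le1$ be smooth and even, with $\psi=0$ for $|\la|\le\eta$ and $\psi=1$
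for $|\la|\ge2\eta$. Let $K$ be the multiplier with symbol
$\sqrt{2\pi}\,\psi|\la|^{-p/2}$. This is a smooth symbol of negative order, so its
kernel satisfies $\int(1+|s|)|K(s)|\,ds<\infty$. By \eqref{tail}, for a suitable
$\zeta=O(k^{-b})$,
\[
f_n=(1-\zeta)\psi^2|\la|^{-p}+f^{\rm lo}+f^{\rm hi},
\]
where $f^{\rm lo}\ge0$ is supported in $[-2\eta,2\eta]$ and
$0\le f^{\rm hi}\le2\zeta|\la|^{-p}\mathbf 1_{\{|\la|>2\eta\}}$. Accordingly
$Z_n=\sqrt{1-\zeta}\,K\xi+Z^{\rm lo}+Z^{\rm hi}$ with independent terms, where
$\xi$ is a white noise.

The process $Z^{\rm hi}$ has variance at most $C\zeta$, and its increments have
variance at most $C\zeta|t-s|^{\min(H,1)}$. Dudley's entropy bound gives
$E\sup_{[0,n]}|Z^{\rm hi}|\le C\sqrt{\zeta\log n}\to0$.

Let $N_0=\lceil20\eta n\rceil$, and let $Z^0$ be the conditional expectation of
$Z^{\rm lo}$ given its derivatives of orders $0,\dots,N_0-1$ at the origin. Then
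$Z^0=K_0\xi_0$ for a linear map $K_0$ and a standard Gaussian vector
$\xi_0\in\R^{N_0}$. The difference $Z^{\rm lo}-Z^0$ is independent of $\xi_0$ and
vanishes to order $N_0$ at the origin. Its $N_0$th derivative has standard
deviation at most $Cn^H(2\eta)^{N_0}$. By Taylor's formula,
\[
E\sup_{[0,n]}|Z^{\rm lo}-Z^0|\le Cn^H\frac{(2\eta n)^{N_0}}{N_0!}
\le Cn^H(e/10)^{N_0}\to0 .
\]
Thus, whatever the memory of the process,
\begin{equation}\label{dec}
Z_n=K_0\xi_0+\sqrt{1-\zeta}\,K\xi+Z^*,
\end{equation}
with independent terms and a negligible centered Gaussian process $Z^*$.

Let $e_{jl}$, $j,l\in\mathbb Z$, be Meyer's orthonormal wavelet basis \cite{Me}. It
is generated by a real Schwartz function whose Fourier transform has compact
support in $\R\setminus\{0\}$. Put
\[
\gamma(\la)=e^{-\la^2/\Lambda^2},\qquad \Gamma=\gamma^{1/2}(D),\qquad
\bar\Gamma=(1-\gamma)^{1/2}(D).
\]
We have $Ke_{jl}=0$ for $j<j_0=j_0(\eta)$. Two integrations by parts in the Fourier
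integral give
\begin{equation}\label{wav}
|Ke_{jl}(t)|\le\frac{C2^{-jH}}{(1+|2^jt-l|)^2},\qquad
|K\bar\Gamma e_{jl}(t)|\le\frac{C2^{-jH}\min(1,2^j/\Lambda)}{(1+|2^jt-l|)^2},
\end{equation}
with $C$ independent of $\Lambda$. We identify a generalized process $x$ with its
array of coefficients $x_{jl}$. All arrays below grow at most logarithmically in
$|j|+|l|$, almost surely. On such arrays $Kx=\sum x_{jl}Ke_{jl}$ is a measurable
linear map into $C[0,n]$.

\medskip
{\bf Step 2. Construction of the trend.}
We take
\begin{equation}\label{M}
M=\sqrt\delta\,\bigl(\sqrt{1-\zeta}\,Km+\tilde Z^*\bigr),\qquad m=m_1+m_2+m_3,
\end{equation}
where $\tilde Z^*$ is a copy of $Z^*$. The four ingredients are independent of each
other and of $(\xi_0,\xi,Z^*)$.

\emph{The main part $m_1$.} Consider the blocks $I_i=[iL,(i+1)L]$ contained in
$[0,n]$. Let $\tau\in C_c^\infty(0,1)$ with $0\le\tau\le1$, and put
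\[
\tau_i(t)=\tau(t/L-i),\qquad \ka_i=\max\{\ka((i+1)L/n),2\eta\},\qquad
w_i=w(\cdot/\ka_i).
\]
Let $U_i$ be independent processes distributed as $\ka_i^{-H}U(\ka_i\,\cdot)$. Their
spectral densities are $|\la|^{-p}(1-w_i)$. Let $W_i$ be the image of $U_i$ under
the multiplier with Schwartz symbol $(2\pi)^{-1/2}\psi|\la|^{p/2}\gamma^{1/2}$. The
$W_i$ are bounded uniformly in $i$, $L$ and $n$. Since $\psi=1$ on the spectrum of
$U_i$, we have $KW_i=\Gamma U_i$, and $W_i$ has covariance operator
$S_i=(\gamma(1-w_i))(D)$. Put $m_1=\sum\tau_iW_i$. Then
\[
\Bigl|Km_1(t)-\sum_i\tau_i(t)\Gamma U_i(t)\Bigr|
\le C\int|K(s)|\sum_i|\tau_i(t-s)-\tau_i(t)|\,ds\le\frac CL ,
\]
because the last sum has at most two nonzero terms. The operator $\Gamma$ is
convolution with a probability density, so
\begin{equation}\label{m1}
|Km_1(t)|\le\sqrt{B'}\,\ka(t/n)^{-H}+C/L,\qquad 0<t\le n .
\end{equation}

\emph{The bounded high-frequency part $m_2$.} Let
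\[
\mathcal F=\{(j,l):\ j\ge j_0,\ 2^j\le n^{1/4},\ |l|\le n^{3/2}\},\qquad
m_2=\sum_{\mathcal F}\sigma_{jl}\bar\Gamma e_{jl},
\]
with independent random signs $\sigma_{jl}$. By \eqref{wav},
\begin{equation}\label{m2}
\sup|Km_2|\le C\sum_{j\ge j_0}2^{-jH}\min(1,2^j/\Lambda),
\end{equation}
which tends to $0$ as $\Lambda\to\infty$, uniformly in $n$.

\emph{The Gaussian remainder $m_3$.} Let $I=[-\sqrt n,n+\sqrt n]$, and put
\[
m_3=\sum_{(j,l)\notin\mathcal F}\xi'_{jl}\bar\Gamma e_{jl}
+\Gamma(\mathbf 1_{\R\setminus I}\,\xi''),
\]
where $\xi'$ and $\xi''$ are independent white noises. We have
$|\xi'_{jl}|\le\Xi\sqrt{\log(2+|j|+|l|)}$ with a finite random variable $\Xi$ whose
law does not depend on $n$. By \eqref{wav}, the terms with $2^j>n^{1/4}$ contribute
$O_P(n^{-H/4}\sqrt{\log n})$ to $\sup_{[0,n]}|Km_3|$. The other nonzero terms have
$|l|>n^{3/2}$ and $|2^jt|\le n^{5/4}$, and contribute $O_P(1/n)$. Since $K\Gamma$ has
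a Schwartz kernel, the expected squared $W^{1,2}[0,n]$ norm of
$K\Gamma(\mathbf 1_{\R\setminus I}\,\xi'')$ tends to $0$. Hence $Km_3$ is negligible.

Because $\ka\le1$, these facts together with \eqref{m1} and \eqref{m2} give
\eqref{P1}, once $\Lambda$ and then $L$ are large enough.

\medskip
{\bf Step 3. The covariance of $m$.}
The covariance operator of $m_2+m_3$ is
$\bar\Gamma^2+\Gamma\mathbf 1_{\R\setminus I}\Gamma=\Id-\Gamma\mathbf 1_I\Gamma$.
So $m$ has covariance $\Id-\Omega$, where
\[
\Omega=\Gamma\mathbf 1_I\Gamma-\sum_i\tau_iS_i\tau_i,\qquad \|\Omega\|\le1 .
\]
We decompose
\[
\Omega=\sum_i\mathbf 1_{I_i}(\Gamma^2-S_i)
+\Bigl(\Gamma\mathbf 1_I\Gamma-\sum_i\mathbf 1_{I_i}\Gamma^2\Bigr)
+\sum_i(\mathbf 1_{I_i}-\tau_i^2)S_i+\sum_i\tau_i[\tau_i,S_i]
\]
and apply \eqref{HS}. In each sum the terms have orthogonal ranges, so their
squared Hilbert--Schmidt norms add. The squared norm of the first part is
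\[
\frac L{2\pi}\sum_i\int\gamma^2w_i^2\le\frac{LV}{2\pi}\sum_i\ka_i
\le\frac{nV}{2\pi}\bigl(\bar\ka+2\eta+o(1)\bigr).
\]
That of the second part is $o(n)$, and that of the third is at most
$n\Lambda\int_0^1(1-\tau^2)^2$. That of the fourth is at most $n$ times a quantity
tending to $0$ as $L\to\infty$, because the symbols of the $S_i$ lie in a compact
subset of $L^2$. Taking $\tau$ close to $\mathbf 1_{(0,1)}$ and then $L$ large, we
obtain
\begin{equation}\label{Om}
\limsup\frac{N_0+\|\Omega\|_{\HS}^2}n\le\frac{\bar\ka V}{2\pi}+(21+V)\eta .
\end{equation}

\medskip
{\bf Step 4. Comparison of the two laws.}
The processes $Z^*+\sqrt\delta\,\tilde Z^*$ and $\sqrt{1+\delta}\,Z^*$ have the same
law. By \eqref{dec} and \eqref{M}, the distance in \eqref{P2} is therefore at most
\[
\TV\bigl((\xi_0,\ \xi+\sqrt\delta\,m),\ \sqrt{1+\delta}\,(\xi_0,\xi)\bigr).
\]
Apply Lemma \ref{L2} first to the elements $\sqrt\delta\,\tau_iW_i$ with $S=\Id$, and
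then to $\sqrt\delta\,\sigma_{jl}e_{jl}$ with $S=\bar\Gamma$. In both cases
$R^4=O(\delta^2)=O(1/n)$ and $N=O(n^{3/2}\log n)$. Hence, at a cost $o(1)$, we may
replace $m$ by a Gaussian element with the same covariance.

After division by $\sqrt{1+\delta}$, the two Gaussian laws have covariances
$\Id-\mathcal E$ and $\Id$, where
$\mathcal E=\frac\delta{1+\delta}(\Id_{N_0}\oplus\Omega)$. Here
$\|\mathcal E\|\le\delta\to0$, and by \eqref{scaled} and \eqref{Om},
\[
\limsup\|\mathcal E\|^2_{\HS}\le8z^2\Bigl(1+\frac{2\pi(21+V)}{\bar\ka V}\,\eta\Bigr).
\]
For small $\eta$ this is less than $8z'^2$, and \eqref{TV} gives \eqref{P2}.
\end{proof}

This completes the proof of Theorem \ref{T1}.

\subsection{Proof of Theorem \ref{T3}}

Now put $k=(T\e^4)^{-1/(4H_0+1)}$ and $n=kT$. Then $k$ grows like a positive power
of $T$, and $k^{2H_0}\e^2=n^{-1/2}\asymp\rho_T$. On $\Theta_T$ we have
$k^{H}\asymp k^{H_0}$.

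\medskip
{\sl Upper bounds.} Take one taper $\tau$, supported in $(1/2,1)$, and one function
$g$ as in Lemma \ref{L1}. For $s\in\{1,k,2k\}$ apply the corresponding form $Q$ to
$X(\cdot/s)$ on $[0,sT]$, and let $\hat\mu_s=\log\bigl(Q/(sT\int\tau^2)\bigr)$. This
estimates
\[
\mu_s(\theta)=\log\int g(\la)\,sf(s\la,\theta)\,d\la
=\log c-2H\log s+\varphi(H,v,s^{-2}),
\]
where $\varphi(H,v,x)=\log\int g|\la|^{-2H-1}(1+x\la^{-2})^{-v}d\la$.

The bounds on $\|\Sigma\|$ and $\tr\Sigma''$ in the proof of Lemma \ref{L1} hold
for $s^HY(\cdot/s)$, uniformly in $s\ge1$ and $\theta\in\Theta_T$. Since
$\Var Q\le2\|\Sigma\|EQ$, the relative random error of $Q$ is $O_P((sT)^{-1/2})$.
The relative bias due to the taper is $O((sT)^{-1})$, because the rescaled density
is uniformly Lipschitz near the support of $g$. The relative contribution of $Q(M)$
is $O(\e^2s^{2H})=O((sT)^{-1/2})$, and the cross term is smaller. So
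$\hat\mu_s-\mu_s(\theta)=O_P((sT)^{-1/2})$ uniformly.

Let $\hat\theta$ minimize $\max_s\sqrt s\,|\hat\mu_s-\mu_s(\cdot)|$ over $\Theta_T$.
Then also $\mu_s(\hat\theta)-\mu_s(\theta)=O_P((sT)^{-1/2})$. The function $\varphi$
is smooth, $\partial_v\varphi=0$ at $x=0$, and $\partial_v\varphi$ is negative and
bounded away from $0$ at $x=1$. Let $d_H,d_c,d_v$ be the absolute errors in $H$,
$\log c$ and $v$. Considering in turn $\mu_{2k}-\mu_k$, $\mu_k$ and $\mu_1$, we get
\begin{align*}
d_H&\le O_P(\rho_T)+Ck^{-2}d_v,\\
d_c&\le O_P(\rho_T)+Cd_H\log k+Ck^{-2}d_v,\\
d_v&\le O_P(T^{-1/2})+C(d_H+d_c).
\end{align*}
Since $\rho_T\asymp(kT)^{-1/2}$, it follows that $d_v=O_P(T^{-1/2})$,
$d_H=O_P(\rho_T)$ and $d_c=O_P(\rho_T\log T)$. It remains to recall that
$u=H-v+1/2$.

\medskip
{\sl Lower bounds.} Let $f=f(\cdot,\theta)$ with $\theta\in\Theta_T$. We claim that
the Gaussian laws on $[0,T]$ with spectral densities $f$ and $f(1+\varrho)$, where
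$\varrho$ is bounded, satisfy
\begin{equation}\label{Chr}
\TV^2\le CT\int\varrho(\la)^2\bigl(1+|\la|^{-2u}\bigr)\,d\la .
\end{equation}
Indeed, the relative covariance perturbation is the compression of multiplication
by $\varrho$ to the closed span of $\{e^{i\la t}:0\le t\le T\}$ in $L^2(f)$. Let
$(\phi_j)$ be an orthonormal basis of this span consisting of trigonometric sums.
The squared Hilbert--Schmidt norm of the compression is at most
$\int\varrho^2f\sum_j|\phi_j|^2$. Every such sum $\phi$ satisfies
$\phi=\phi*\frac T{2\pi}\hat\chi(T\cdot)$, where $\chi\in C_c^\infty(\R)$ equals $1$
on $[-1,1]$. As $1/f\le C(1+|\la|)^p$, the Cauchy--Schwarz inequality gives
$|\phi(\la)|^2\le CT(1+|\la|)^p\|\phi\|^2_{L^2(f)}$. Therefore
$\sum_j|\phi_j(\la)|^2\le CT(1+|\la|)^p$, and \eqref{Chr} follows.

Let $f_0=f(\cdot,\theta_0)$, and let $a>0$ be a small constant. Multiplying $f_0$ by
$(1+\la^{-2})^{-a/\sqrt T}$ changes $u$ by $a/\sqrt T$ and leaves $H$ and $c$
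unchanged. Here $|\varrho|\le aT^{-1/2}\log(1+\la^{-2})$, so \eqref{Chr} gives
$\TV\le Ca$. This proves the lower bound for $u$.

For $H$ and $c$ take $\delta=an^{-1/2}$ and
\[
f_1(\la)=f_0(\la)\Bigl(\frac{1+\la^2}{1+k^2}\Bigr)^\delta .
\]
This density has the form \eqref{frb} with a parameter in $\Theta_T$. The index $H$
has changed by $\delta$, and $c$ by an amount of order $\delta\log T$. Let $\psi$ be
as in Step 1 above, now with $\eta=2$, and put
$\tilde f=f_0+\psi^2(\cdot/k)(f_1-f_0)$. Applying \eqref{Chr} with $f=f_1$, we see
that the laws with densities $\tilde f$ and $f_1$ satisfy
\[
\TV^2\le C\delta^2T\int_{-4k}^{4k}\log^2\frac{1+\la^2}{1+k^2}\,
\bigl(1+|\la|^{-2u_0}\bigr)\,d\la\le C\delta^2kT=Ca^2 .
\]

It remains to produce $\tilde f$ from $f_0$ by a trend. Pass to $k^{H_0}X(t/k)$, so
that all continuous trends with $M^2\le n^{-1/2}$ are allowed, and let $f_{0n}$,
$f_{1n}$ be the rescaled densities. The process is $K_1\xi$, where
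$K_1=(2\pi f_{0n})^{1/2}(D)$. Let $S_1$ be the multiplier with symbol
$\psi\,(f_{1n}/f_{0n}-1)^{1/2}$. For $|\la|\ge2$ and $i=0,1,2$, the $i$th derivative of
this symbol is at most $C\sqrt\delta\,|\la|^{H_0/2-i}$. As in \eqref{wav},
\[
|K_1S_1e_{jl}(t)|\le C\sqrt\delta\,2^{-jH_0/2}(1+|2^jt-l|)^{-2},
\]
and these functions vanish for $j<j_0$. Put $M=\sum\sigma_{jl}K_1S_1e_{jl}$, where
the $\sigma_{jl}$ are independent, and are random signs on $\mathcal F$ and standard
Gaussian variables elsewhere. The estimates of Step 2 give
$\sup_{[0,n]}|M|\le\sqrt\delta\,(C+o_P(1))$. For small $a$ this trend is allowed with
probability tending to $1$.

On the span of the wavelets indexed by $\mathcal F$, the operator $S_1$ has norm at
most $R=C\sqrt{\delta\log n}$. By Lemma \ref{L2}, replacing the signs by Gaussian
variables changes the law of $K_1\xi+M$ by at most $C|\mathcal F|^{1/2}R^4\to0$. After
this replacement the observed process is stationary and Gaussian, with spectral
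density $\tilde f$ in the original time scale. So the contaminated model with density
$f_0$ is within $Ca+o(1)$ in total variation of the uncontaminated model with
density $f_1$. Taking $Ca<1/2$ proves the lower bounds for $H$ and $c$. \qed

\end{document}
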